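# A Short Proof of the Orthogonal Lasso Theorem for Dynamic Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence theorem for Orthogonal Lasso due to Semenova, Goldman, Chernozhukov and Taddy. The two finite-sample bounds come from completing one square. The rates come from one elementary martingale inequality, which charges the first-order effect of the first stage to its squared error. The argument needs no concentration of Gram matrices, no second restricted eigenvalue condition and no coupling. It allows unbounded first-stage estimates and disturbances with only four moments. The printed theorem requires several corrections, and we justify each by a counterexample.

## 1 Introduction

Treatment effects in a panel may vary with many characteristics, few of which matter, and may be confounded by controls whose influence is hard to model. Semenova, Goldman, Chernozhukov and Taddy (2017; henceforth SGCT) address this by predicting the treatment and the outcome from the controls and running Lasso on the prediction errors. Their central result, Theorem 3.2, says that first-stage errors affect this Orthogonal Lasso only through their squares and products. It underlies their comparison with the one-stage Lasso and is an input to their inference results, which we do not revisit.

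The proof in SGCT bounds the entries of the estimated Gram matrix (their Lemma 7.2) and transfers a restricted eigenvalue to that matrix (Lemma 3.1). It controls the score by five maximal inequalities (Lemma 7.3) and a sixth for the oracle term. The $\ell_1$ bound invokes a second restricted eigenvalue.

Our simplification starts from the fact that the claimed rate already contains the squared first-stage error. There is thus no need to show that the first-order terms of the score are small. It suffices to bound their *excess* over a multiple of that squared error. This excess is controlled by a single scalar envelope, so one inequality handles all terms and all coordinates. The same squared error controls the change of design through the triangle inequality.

The theorem is false as literally printed. Section 3 lists the corrections, most of which the original proof already uses. With them we obtain all four conclusions, with the same finite-sample constants and the same rates, under weaker tail conditions.

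**Literature review.** We draw on two lines of research. The first studies Lasso with estimated residuals. The closest work is the published revision of SGCT (Semenova et al., 2023), which leaves gaps between folds, assumes weak dependence, applies Strassen's coupling, and retains a separate lemma on curvature. For independent data, Chernozhukov et al. (2018) obtain related rates with uniformly bounded moment functions. Zhu et al. (2017) control similar cross terms using sub-Gaussian tails and the local complexity of the first stage.

The second line supplies our tools. Multiplying the Lasso optimality condition by the estimation error is standard (Sun and Zhang, 2012; Dalalyan et al., 2017). So are restricted eigenvalues and their entrywise perturbation (Bickel et al., 2009; van de Geer and Bühlmann, 2009). Subtracting a quadratic term from a noise process is the offset method of Rakhlin and Sridharan (2014) and Liang et al. (2015), used with martingale noise by Ziemann et al. (2022). Compensating a martingale by both realized and predictable variation follows Bercu and Touati (2008) and Delyon (2009). Our Lemma 6.1 combines the last two ideas. We prove everything that we use from these sources.

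**Structure of the paper.** Section 2 presents the model and the decomposition of the score. Section 3 states the theorem. Section 4 verifies the sample-splitting condition and gives the counterexamples. Section 5 concludes, and the Appendix contains the proof.

## 2 Set-Up and Motivation

We observe $(Y_{it},D_{it},Z_{it})$ for items $i\le I$ and periods $t\le T$, and write $N=IT$. The model is

$$Y_{it}=D_{it}'\beta_0+e_{i0}(Z_{it})+U_{it},\qquad \mathbb E[U_{it}\mid D_{it},Z_{it},\Phi_t]=0,\tag{2.1}$$

$$D_{it}=d_{i0}(Z_{it})+V_{it},\qquad \mathbb E[V_{it}\mid Z_{it},\Phi_t]=0,\tag{2.2}$$

where $\Phi_t$ is generated by all observations before period $t$. The items form $G$ independent groups of fixed size $C$. The vector $\beta_0\in\mathbb R^d$, $d\ge2$, has support $J$ of size $s\ge1$. The reduced form of the outcome is $l_{i0}=d_{i0}'\beta_0+e_{i0}$.

Partition the observations into a fixed number of nonrandom folds $I_1,\dots,I_K$. Write $\mathbb E_{N,k}f=N^{-1}\sum_{(i,t)\in I_k}f_{it}$, so that $\mathbb E_N=\sum_k\mathbb E_{N,k}$ is the sample average.

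**Definition 2.1 (Orthogonal Lasso).** Let $\widehat\eta_k=(\widehat d_{ik},\widehat l_{ik})_{i\le I}$ be the first-stage fit used on fold $k$. For $(i,t)\in I_k$ set $\widehat V_{it}=D_{it}-\widehat d_{ik}(Z_{it})$ and $\widehat Y_{it}=Y_{it}-\widehat l_{ik}(Z_{it})$. Given $\lambda>0$, let $\widehat\beta_L$ be any minimizer of

$$b\mapsto \mathbb E_N(\widehat Y-\widehat V'b)^2+\lambda\|b\|_1 .$$

A candidate fit $\eta=(d_i,l_i)_{i\le I}$ has errors

$$A_{it}=d_{i0}(Z_{it})-d_i(Z_{it}),\qquad F_{it}=l_{i0}(Z_{it})-l_i(Z_{it}),\qquad R_{it}=F_{it}-A_{it}'\beta_0 .$$

Unless another $\eta$ is specified, these are evaluated at $\widehat\eta_k$ on fold $k$. Then $\widehat V=V+A$ and $\widehat Y=\widehat V'\beta_0+U+R$. The score $S=2\mathbb E_N\widehat V(\widehat Y-\widehat V'\beta_0)$ therefore splits as

$$S/2=\mathbb E_N\xi+\mathbb E_N AR,\qquad \xi=AU+V(U+R).\tag{2.3}$$

The second term is quadratic in the first-stage errors. For a fixed fit, the first is an average of martingale differences, and we never split it further.

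## 3 Theoretical Results

**Assumption 3.1 (First-Stage Rates).** There are nonrandom sets $\mathcal T_N$ with $\mathrm P(\widehat\eta_k\in\mathcal T_N)\to1$ for each $k$, and sequences $\mathbf m_N,\mathbf l_N\to0$, such that every $\eta\in\mathcal T_N$ satisfies

$$\max_{M\subset\{1,\dots,d\},\,|M|\le s}\mathbb E\,\mathbb E_N\|A_M\|_2^2\le\mathbf m_N^2,\qquad \mathbb E\,\mathbb E_NF^2\le\mathbf l_N^2 .$$

These are the rates of Assumption 3.8(1) in SGCT. Their concentration rates are

$$\lambda_{1N}=\max_{j,k}\sup_{\eta\in\mathcal T_N}\big|\mathbb E_{N,k}A_j^2-\mathbb E\,\mathbb E_{N,k}A_j^2\big|,\qquad
\lambda_{2N}=\max_{j,k}\sup_{\eta\in\mathcal T_N}\big|\mathbb E_{N,k}A_jF-\mathbb E\,\mathbb E_{N,k}A_jF\big|.$$

SGCT write these suprema for the whole sample but apply them fold by fold, so we define them fold by fold. They assume that both are $o_P(N^{-1/2})$. We only need them to be finite random variables. Put

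$$\tau_N=\sqrt{\frac{\log d}{N}},\qquad r_N=\mathbf l_N\mathbf m_N\vee\mathbf m_N^2\vee\lambda_{1N}\vee\lambda_{2N}\vee\tau_N .$$

**Assumption 3.2 (Moments).** For a constant $B$, we have $\|V_{it}\|_\infty\le B$ a.s., $\mathbb EU_{it}^4\le B$ and $\|\beta_0\|_2\le B$.

**Assumption 3.3 (Sample Splitting).** For each $k$, the joint law of $\widehat\eta_k$ and the data in fold $k$ is within total variation distance $\gamma_N\to0$ of the product of its two marginals.

Fix $c>1$ and let $\bar c=(c+1)/(c-1)$. With $\|v\|_{2,N}^2=\mathbb E_N(V'v)^2$, define

$$\kappa=\kappa(\bar c)=\inf_{v\ne0:\ \|v_{J^c}\|_1\le\bar c\|v_J\|_1}\frac{\sqrt s\,\|v\|_{2,N}}{\|v_J\|_1}.$$

We measure the change of design in either of two ways:

$$q_N=\max_{j,j'}\big|\mathbb E_N(\widehat V_j\widehat V_{j'}-V_jV_{j'})\big|,\qquad \alpha_N^2=\max_j\mathbb E_NA_j^2 .$$

Let $\mathcal E_N$ be the event that

$$\kappa>0\quad\text{and}\quad s(1+\bar c)^2\,(q_N\wedge8\alpha_N^2)\le\kappa^2/2.\tag{3.1}$$

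**Theorem 3.1 (Orthogonal Lasso).**

*(a) On $\mathcal E_N\cap\{\lambda\ge c\|S\|_\infty\}$,*

$$\|\widehat\beta_L-\beta_0\|_{2,N}\le\frac{2\lambda\sqrt s}{\kappa}.$$

*(b) On the same event,*

$$\|\widehat\beta_L-\beta_0\|_1\le\frac{c}{c-1}\,\frac{\lambda s}{\kappa^2}.$$

*For $c\ge2$ this is at most $2\lambda s/(\kappa(\bar c)\kappa(2\bar c))$.*

*(c) Under Assumptions 3.1–3.3, $\|S\|_\infty=O_P(r_N)$. Suppose also that $\mathrm P(\mathcal E_N)\to1$. Then for every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that, if $\lambda=c_\lambda r_N$ with $c_\lambda\ge c_\varepsilon$, the bounds*

$$\|\widehat\beta_L-\beta_0\|_{2,N}\le\frac{2c_\lambda}{\kappa}\sqrt s\,r_N,\qquad
\|\widehat\beta_L-\beta_0\|_1\le\frac{c\,c_\lambda}{(c-1)\kappa^2}\,s\,r_N\tag{3.2}$$

*hold with probability at least $1-\varepsilon$ for all large $N$.*

Parts (a) and (b) are the finite-sample statements of SGCT. When $\kappa$ is bounded away from zero, (3.2) gives their statements (c) and (d). Their factor $\bar\sigma$ in front of $\tau_N$ is a fixed constant.

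The event $\mathcal E_N$ corresponds to their restricted eigenvalue assumption together with their requirement that $N$ be sufficiently large. It can be verified without studying $q_N$. By (6.2) below, $\mathrm P(\mathcal E_N)\to1$ whenever $\kappa$ is bounded away from zero and $s(\mathbf m_N^2+\lambda_{1N})\to_P0$.

**Remark 3.1 (A Single Penalty Constant).** In the setting of part (c), suppose that $d\to\infty$ and that

1. either $G\to\infty$ and $\mathbb EU_{it}^8\le B$, or $\mathbb E[U_{it}^8\mid Z_{it},\Phi_t]\le B$;
2. either $\|\beta_0\|_1\le B$, or $\mathbf m_N^2=o_P(r_N)$.

Then one sufficiently large $c_\lambda$ gives (3.2) with probability tending to one. The second condition holds in the oracle regime $\mathbf m_N^2=o(\tau_N)$. Without further conditions the constant must depend on $\varepsilon$, even under the hypotheses of SGCT (Example 5).

**Comparison with the printed statement.** We make five corrections. The proof in SGCT relies on the first four, and the fifth restricts a constant that they leave unspecified.

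1. *The penalty includes $\tau_N$.* Their Condition 3.1 omits it. An exact first stage would then give $\lambda=0$, and for $d>N$ the set of minimizers would be unbounded.
2. *The fit is nearly independent of its fold.* Their proof conditions on the training sample and treats the law of the fold as unchanged. This can fail for adjacent time blocks, and so can the theorem (Example 3).
3. *The size of $\beta_0$ is bounded.* Their proof contains a factor $\|\beta_0\|^2$ that the stated rate drops (Example 4).
4. *The threshold in (3.1) is $\kappa^2/2$ rather than $1/2$.* Their proof divides by $1-sq_N(1+\bar c)^2/\kappa^2$ (Example 6).
5. *We claim the printed constant in (b) for $c\ge2$.* It fails for $c$ near one (Example 6), whereas our first bound in (b) holds for every $c>1$.

## 4 Verification of the High-Level Conditions

### 4.1 Sample Splitting

**Example 1 (Independent Training Data).** Assumption 3.3 holds with $\gamma_N=0$ if the first stage uses an independent auxiliary sample. The same is true if the folds consist of whole groups and each fit uses only the other folds. This includes cross-sectional data.

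**Example 2 (Time Blocks with Gaps).** Following Semenova et al. (2023), let the folds be time blocks, and train each fit on periods at distance at least $h$ from its fold. Suppose that, in each group, any past and future separated by $h$ periods have a joint law within total variation distance $b(h)$ of independence.

Consider one group's earlier training data, fold data and later training data. Two applications of this bound make the three pieces independent, and a third restores the joint law of the two training pieces. Total variation is subadditive over independent groups, so $\gamma_N\le3Gb(h)$. Under geometric mixing, a gap of order $\log N$ suffices.

### 4.2 Why the Corrections Are Needed

In Examples 3–5, take $C=1$, $d=N^2$, $m=\sqrt{\tau_N}$, $d_{i0}=0$, $e_{i0}=0$ and $F=0$. The first $s$ coordinates of $V_{it}$ are independent random signs. Its other coordinates are zero, as are all unmentioned coordinates of $A_{it}$. The set $\mathcal T_N$ consists of the truth and the possible fits.

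In each case $\kappa\to_P1$, $sq_N\to_P0$, $s\mathbf m_N\to0$, $\lambda_{1N}=o_P(N^{-1/2})$ and $\lambda_{2N}=0$. Thus the hypotheses of SGCT hold, and $r_N$ is of order $m^2$. We take $\lambda=c_\lambda r_N$ with any fixed $c_\lambda>0$. When $s=1$, the optimality condition for $\delta=\widehat\beta_L-\beta_0$ gives

$$\big|S_1-2(1+o_P(1))\delta_1\big|\le\lambda.\tag{4.1}$$

**Example 3 (Adjacent Time Blocks).** Let $K=T=2$, $s=1$ and $\beta_{0,1}=1$, and let the $U_{it}$ be further independent signs. Take $Z_{i1}$ constant and $Z_{i2}=(Y_{i1},D_{i1})$. The fit for period 1 is trained on period 2, so it can recover $U_{i1}$ from $Z_{i2}$. Let its error in the first coordinate be the item-specific constant $mU_{i1}$, and let the fit for period 2 be exact.

Squared errors are nonrandom, so $\lambda_{1N}=0$. However, $S_1=m+O_P(m^2)$. By (4.1), $\delta_1=(1+o_P(1))m/2$, which is of larger order than $r_N$.

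**Example 4 (Large Coefficients).** Let $s=1$, $U=0$, $A_1\equiv m$ and $\beta_{0,1}\to\infty$. Then $S_1=-2\beta_{0,1}m^2(1+o_P(1))$, and (4.1) gives $|\delta_1|/r_N\to_P\infty$.

**Example 5 (Dependence on $\varepsilon$).** Let $G=1$, $s=\lfloor\log N\rfloor$, $U=0$ and $Z_{1t}\equiv\zeta$, a standard normal variable independent of $V$. For $j\le s$ set $\beta_{0,j}=s^{-1/2}$ and $A_j=m\zeta/\sqrt s$. Set $A_{s+1}=m$. Then $R=-m\zeta$, and optimality in coordinate $s+1$ gives

$$2m\,\big|m\zeta+(\mathbb E_N\widehat V)'\delta\big|\le\lambda .$$

Here $\|\mathbb E_N\widehat V\|_\infty=O_P(m)$, and $\lambda\le2c_\lambda m^2$ with probability tending to one. If $\|\delta\|_1$ were $O_P(sr_N)=o_P(1)$, we would obtain $|\zeta|\le c_\lambda+o_P(1)$, which is false.

**Example 6 (Finite-Sample Constants).** Let $s=1$ and $c=2$, and consider a sample with $V=(\pm1/10,0)'$ and $\widehat V=0$. Then $sq_N(1+\bar c)^2=0.16<1/2$, $\kappa=1/10$ and $S=0$. But $\widehat\beta_L=0$ for every $\lambda>0$, so the bound in (a) fails for small $\lambda$.

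For (b), take an exact first stage, $N=d=2$, $\beta_0=(2,0)'$ and a design with $\|v\|_{2,N}^2=v_1^2+(v_1+v_2/12)^2$. Choose the two disturbances so that $S=(0,35/12)'$, and let $\lambda=3$ and $c=36/35$. The optimality condition holds at $\widehat\beta_L=(1,6)'$, whose $\ell_1$ error is $7$. Both restricted eigenvalues are at least one, so the printed bound is at most $6$.

## 5 Conclusion

The Orthogonal Lasso theorem follows from the optimality condition and one offset inequality for martingales. The squared first-stage error controls the bias, absorbs the interaction with the disturbance, and bounds the change of design. Mixing plays no role in the second-stage argument. It is only one way to verify the conditions on the first stage.

## 6 Appendix

**Notation.** We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $a_+=a\vee0$. The subscripts $j$ and $M$ select a coordinate and a set of coordinates. Throughout, $\delta=\widehat\beta_L-\beta_0$.

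### 6.1 Proofs of the Results in the Main Text

*Proof of Theorem 3.1.* **Step 1. Parts (a) and (b).** Assume $\delta\ne0$, and put

$$x=\|\delta\|_{2,N},\qquad \widehat x=\big(\mathbb E_N(\widehat V'\delta)^2\big)^{1/2},\qquad L=\|\delta\|_1 .$$

Optimality gives $S-2\mathbb E_N\widehat V\widehat V'\delta=\lambda z$, where $\|z\|_\infty\le1$ and $z_j\widehat\beta_{L,j}=|\widehat\beta_{L,j}|$. Outside $J$ we have $z_j\delta_j=|\delta_j|$, so $z'\delta\ge L-2\|\delta_J\|_1$. Multiply the optimality condition by $\delta$. Since $S'\delta\le\lambda L/c$ and $(1-1/c)/2=1/(1+\bar c)$, we get

$$\widehat x^2+\frac{\lambda L}{1+\bar c}\le\lambda\|\delta_J\|_1.\tag{6.1}$$

Hence $\delta$ lies in the cone defining $\kappa$, and $L/(1+\bar c)\le\|\delta_J\|_1\le\sqrt s\,x/\kappa$.

By (3.1), either $q_NL^2\le x^2/2$ or $\alpha_NL\le x/4$. In the first case, $\widehat x^2\ge x^2-q_NL^2\ge x^2/2$. In the second, the triangle inequality gives $\widehat x\ge x-\alpha_NL\ge3x/4$, so again $\widehat x^2\ge x^2/2$. Substituting in (6.1) and completing the square,

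$$\Big(x-\frac{\lambda\sqrt s}{\kappa}\Big)^2+\frac{2\lambda L}{1+\bar c}\le\frac{\lambda^2s}{\kappa^2}.$$

The first term on the left yields (a), and the second yields (b). The last claim in (b) follows from $\kappa(2\bar c)\le\kappa(\bar c)$.

**Step 2. The quadratic terms.** Work on the event that every $\widehat\eta_k$ lies in $\mathcal T_N$. Assumption 3.1, Cauchy–Schwarz and the definitions of $\lambda_{1N}$ and $\lambda_{2N}$ give

$$\alpha_N^2\le K(\mathbf m_N^2+\lambda_{1N}),\qquad \|\mathbb E_NAF\|_\infty\le K(\mathbf m_N\mathbf l_N+\lambda_{2N}).\tag{6.2}$$

Both right-hand sides are at most $2Kr_N$. Define

$$X_k=\tau_N^{-1}\max_j\big(|\mathbb E_{N,k}\xi_j|-4\mathbb E_{N,k}A_j^2\big)_+,\qquad \rho_k=\mathbb E_{N,k}(A'\beta_0)^2 .$$

Using $|A_j\,A'\beta_0|\le A_j^2+(A'\beta_0)^2$ in (2.3), we obtain

$$\tfrac12\|S\|_\infty\le5\alpha_N^2+\|\mathbb E_NAF\|_\infty+\sum_k(\tau_NX_k+\rho_k)\le12Kr_N+\sum_k(\tau_NX_k+\rho_k).\tag{6.3}$$

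**Step 3. A fixed fit.** Fix $k$, and evaluate $X_k$ and $\rho_k$ at a nonrandom $\eta\in\mathcal T_N$. Since $(A'\beta_0)^2\le B^2\|A_J\|_2^2$,

$$\mathbb E\rho_k\le B^2\mathbf m_N^2,\qquad \mathbb E\,\mathbb E_NR^2\le2(\mathbf l_N^2+B^2\mathbf m_N^2).\tag{6.4}$$

As in SGCT, divide the fold into $C$ boxes according to an item's position within its group. Number the observations in a box as $u=1,\dots,n$, first by period and then by group. Let $\mathcal F_u$ be generated by the observations preceding $u$ in the box and, for $u\le n$, by $Z_u$.

Each preceding observation belongs either to the past of $u$'s own group or to another group. The restrictions (2.1)–(2.2) remain valid when $\Phi_t$ is reduced to the past of the own group. They also remain valid when the other groups, which are independent, are then added to the conditioning. By the tower property,

$$\mathbb E[V_u\mid\mathcal F_u]=0,\qquad \mathbb E[U_u\mid\mathcal F_u,V_u]=0.\tag{6.5}$$

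Since $A_u$ and $R_u$ are $\mathcal F_u$-measurable, $\mathbb E[\xi_u\mid\mathcal F_u]=0$. Moreover,

$$|\xi_{uj}|\le|A_{uj}|\sqrt{H_u}+H_u,\qquad\text{where } H_u=U_u^2+B|U_u+R_u| .$$

Apply Lemma 6.1 with $\theta=\tau_N$, and divide by $N\tau_N$. Because $N\tau_N^2=\log d$ and $\log(2dW)\le2\log d+W$, the variable $X_k$ is at most the sum over the $C$ boxes of

$$\Gamma=2+\frac{W}{\log d}+\frac2N\sum_{u}\big(H_u^2+\mathbb E[H_u^2\mid\mathcal F_u]\big).\tag{6.6}$$

Now $\mathbb EW\le1$ and $H_u^2\le3(U_u^4+B^2U_u^2+B^2R_u^2)$. Assumption 3.2 and (6.4) therefore give $\mathbb EX_k\le B_1$ for a constant $B_1$ that depends on neither $N$ nor $\eta$.

**Step 4. Part (c).** The pair $(X_k,\rho_k)$ is a function of $\widehat\eta_k$ and the data in fold $k$. Under the product of their laws, we may condition on $\widehat\eta_k$ and apply Step 3 with Markov's inequality. Returning to the true law costs at most $\gamma_N$. Thus, for $y>0$,

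$$\mathrm P\big(X_k>y\ \text{ or }\ \rho_k>y\,\mathbf m_N^2\big)\le\frac{B_1+B^2}{y}+\mathrm P(\widehat\eta_k\notin\mathcal T_N)+\gamma_N .$$

By (6.3), $\|S\|_\infty=O_P(r_N)$. Choose $c_\varepsilon$ so that $\mathrm P(c\|S\|_\infty>c_\varepsilon r_N)\le\varepsilon/2$ for all large $N$, and apply (a) and (b). ∎

*Proof of Remark 3.1.* If $\|\beta_0\|_1\le B$, then $\rho_k\le B^2\alpha_N^2\le2KB^2r_N$ on the event of Step 2. Otherwise $\rho_k=O_P(\mathbf m_N^2)=o_P(r_N)$. By (6.3) and the argument of Step 4, it remains to bound $\Gamma$ by a constant with probability tending to one, uniformly over fixed $\eta\in\mathcal T_N$.

The variable $H_u^2$ is at most a constant times $1+U_u^4+R_u^2$. The contributions of $W$ and $R$ to (6.6) have means tending to zero uniformly in $\eta$. This leaves

$$N^{-1}\sum_u\big(U_u^4+\mathbb E[U_u^4\mid\mathcal F_u]\big),$$

which does not involve $\eta$.

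Suppose first that $G\to\infty$. By independence of the groups, each summand is a function of its own group's data. The expression is then a sum of $G$ independent variables, each with $L^2$ norm at most $2\sqrt B/G$. Its mean is bounded and its variance tends to zero.

Under the conditional moment bound, the argument for (6.5) gives $\mathbb E[U_u^8\mid\mathcal F_u]\le B$. Hence $\mathbb E[U_u^4\mid\mathcal F_u]\le\sqrt B$, and the martingale average $N^{-1}\sum_u(U_u^4-\mathbb E[U_u^4\mid\mathcal F_u])$ has variance at most $B/N$. Chebyshev's inequality finishes both cases. ∎

### 6.2 Supplementary Lemma

**Lemma 6.1 (Offset Maximal Inequality).** *Let $\mathcal F_1\subset\dots\subset\mathcal F_{n+1}$ be $\sigma$-fields. For $u\le n$, let $A_u\in\mathbb R^d$ be $\mathcal F_u$-measurable, and let $\xi_u\in\mathbb R^d$ and $H_u\ge0$ be $\mathcal F_{u+1}$-measurable. Suppose that $A_u$ and $H_u$ are square integrable and that*

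$$\mathbb E[\xi_u\mid\mathcal F_u]=0,\qquad |\xi_{uj}|\le|A_{uj}|\sqrt{H_u}+H_u\quad\text{for all }j.$$

*Then for every $\theta>0$ there is a random variable $W>0$ with $\mathbb EW\le1$ such that, almost surely and for all $j$,*

$$\Big|\sum_u\xi_{uj}\Big|\le4\sum_uA_{uj}^2+\frac{\log(2dW)}{\theta}+2\theta\sum_u\big(H_u^2+\mathbb E[H_u^2\mid\mathcal F_u]\big).$$

*Proof.* For real $y$ and $w\ge y^2\wedge|y|$,

$$e^{y-w}\le1+y+w.\tag{6.7}$$

Indeed, if $|y|\le1$, then $e^{y-w}\le e^y\le1+y+y^2$. If $|y|>1$, the left side of (6.7) is at most one and the right side is at least one.

Put $w_{uj}=2\theta A_{uj}^2+2\theta^2H_u^2$. If $\theta H_u\le1$, then

$$(\theta\xi_{uj})^2\le2\theta^2A_{uj}^2H_u+2\theta^2H_u^2\le w_{uj}.$$

If $\theta H_u>1$, then

$$\theta|\xi_{uj}|\le\theta A_{uj}^2+2\theta H_u\le w_{uj}.$$

So (6.7) applies with $y=\pm\theta\xi_{uj}$ and $w=w_{uj}$. Writing $\bar w_{uj}=\mathbb E[w_{uj}\mid\mathcal F_u]$, we find

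$$\mathbb E\big[e^{\pm\theta\xi_{uj}-w_{uj}}\mid\mathcal F_u\big]\le1+\bar w_{uj}\le e^{\bar w_{uj}} .$$

By successive conditioning, each of the $2d$ variables

$$W_j^\pm=\exp\sum_u\big(\pm\theta\xi_{uj}-w_{uj}-\bar w_{uj}\big)$$

has mean at most one. Let $W$ be their average, so that $W_j^\pm\le2dW$. Take logarithms, divide by $\theta$, and substitute

$$w_{uj}+\bar w_{uj}=4\theta A_{uj}^2+2\theta^2\big(H_u^2+\mathbb E[H_u^2\mid\mathcal F_u]\big).\qquad\blacksquare$$
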